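# Optimum rates of convergence for estimates of the correlation dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent points are drawn from a distribution on $\mathbb R^d$ whose interpoint distance has distribution function $Cx^\alpha\{1+O(x^{\rho\alpha})\}$ near zero, with $\rho$ known. We determine optimum rates for estimating the correlation dimension $\alpha$ and the constant $C$. For Ahlfors regular measures with $\alpha<d$, the rate for $\alpha$ is $n^{-2\rho/(2\rho+1)}$ if $\rho\le\frac12$, and $n^{-1/2}(\log n)^{-1}$ if $\frac12<\rho\le\frac34$. Without regularity it is $n^{-2\rho/(4\rho+1)}$, provided $d>(1+\rho)\alpha$. Intermediate classes are treated under the same proviso. The lower bounds apply to all estimators, and simple functions of the small distances attain them.

*AMS subject classifications.* Primary 62G05; secondary 62G32, 28A80.

*Key words and phrases.* Correlation dimension, regular variation, minimax rate, Takens estimator.

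## 1. Introduction

Let $X_1,\dots,X_n$ be independent points with distribution $\mu$ on $\mathbb R^d$, and let $F(x)=P(|X_1-X_2|\le x)$ be the correlation integral. When $F$ varies regularly at the origin, its exponent $\alpha$ is the correlation dimension of Grassberger and Procaccia (1983). Its estimation has been studied by Takens (1985), Denker and Keller (1986), Borovkova, Burton and Dehling (1999), and Cholaquidis, Cuevas and Pateiro-López (2024), among many others. We ask how accurate any estimator can be. Call a sequence $\{a_n\}$ *attainable* for $\alpha$ over a class $\mathcal C$ if some estimators $\alpha_n$ satisfy

$$\lim_{n\to\infty}\ \inf_{\mu\in\mathcal C}P_\mu(|\alpha_n-\alpha|\le a_n)=1,$$

and use the same term for other parameters.

For $N$ independent observations from $F$, with a relative remainder of order $x^{\rho\alpha}$, Hall and Welsh (1984) found the optimum rate $N^{-\rho/(2\rho+1)}$. Drees (2001) and Carpentier and Kim (2015) give refinements. Our sample supplies $N=n(n-1)/2$ distances, but neither half of that result carries over. The distances are dependent, and an estimator may use the coordinates of the points as well.

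The classes are as follows. Fix positive $\alpha_0,C_0,\rho,A$ and $0<\varepsilon<\min(\alpha_0,C_0)$. We always assume that

$$F(x)=Cx^\alpha\{1+R(x)\},\qquad |R(x)|\le Ax^{\beta}\quad(x>0),\tag{1.1}$$

where $|\alpha-\alpha_0|\le\varepsilon$, $|C-C_0|\le\varepsilon$ and $\beta=\rho\alpha$. This excludes lacunar measures, for which $F(x)/x^\alpha$ oscillates (Theiler, 1988). For $0\le\kappa\le\frac12$, let $\mathcal D_\kappa$ consist of the measures satisfying (1.1) and

$$\mu\{B(y,x)\}\le Ax^{(1-\kappa)\alpha}\qquad(y\in\operatorname{supp}\mu,\ 0<x\le1),\tag{1.2}$$

where $B(y,x)$ is a closed ball. Since $\mu\{B(y,x)\}^2\le F(2x)$, the case $\kappa=\frac12$ adds nothing to (1.1), apart from the value of $A$. Let $\mathcal R$ consist of the members of $\mathcal D_0$ which also satisfy $\mu\{B(y,x)\}\ge A^{-1}x^\alpha$ for the same $y$ and $x$. These measures are Ahlfors regular, so $\alpha$ is also the Hausdorff and box dimension of the support.

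Define

$$\psi_n=\begin{cases}n^{-2\rho/(2\rho+1)},&\rho+\kappa\le\frac12,\\ n^{-\rho/(2\rho+\kappa)},&\rho+\kappa>\frac12,\ \kappa>0,\\ n^{-1/2}(\log n)^{-1},&\rho>\frac12,\ \kappa=0,\end{cases}\tag{1.3}$$

taking $\kappa=0$ for $\mathcal R$. We show that $\{a_n\}$ is attainable for $\alpha$ if $a_n/\psi_n\to\infty$, and for $C$ if $a_n/(\psi_n\log n)\to\infty$. We prove the converses when $d>\alpha_0$ and $A$ is large, assuming also $d>(1+\rho)\alpha_0$ in the second line of (1.3) and $\rho\le\frac34$ in the third. Within this range, $n$ points are worth as much as $N$ independent distances precisely when $\rho+\kappa\le\frac12$.

The closest earlier work is that of Smith (1992), who balanced the bias and variance of Takens' estimator while treating the distances as independent, and of Theiler (1990), who distinguished sampling errors of orders $n^{-1/2}$ and $n^{-1}$. Eckmann and Ruelle (1992) counted close pairs to limit what the Grassberger–Procaccia algorithm can achieve. Theorem 1 gives a limit of that kind for every algorithm: when $\rho\le\frac12$, accuracy $a$ requires a sample of order $a^{-1-\alpha/(2\beta)}$. Kim, Rinaldo and Wasserman (2019) give minimax bounds for the integer dimension of a manifold. We know of no earlier minimax lower bound for the correlation dimension.

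The main difficulty is to construct fractal measures which obey (1.1) at every scale, have different dimensions, and cannot be told apart from exact coordinates. Section 2 does this. Section 3 presents the estimators.

## 2. Lower bounds to the rates

Put $\beta_0=\rho\alpha_0$. In both theorems, $A$ exceeds a constant depending only on $\alpha_0,C_0,\rho,\kappa$ and $d$.

**THEOREM 1.** *Let $d>\alpha_0$, $\rho\le\frac34$ and $\kappa=0$. If $\{a_n\}$ is attainable for $\alpha$ over $\mathcal R$, then $a_n/\psi_n\to\infty$. If it is attainable for $C$, then $a_n/(\psi_n\log n)\to\infty$.*

**THEOREM 2.** *Let $d>\alpha_0$ and $0<\kappa\le\frac12$. If $\rho+\kappa>\frac12$, assume also that $d>\alpha_0+\beta_0$. Then the same conclusions hold over $\mathcal D_\kappa$.*

The proofs use only measures supported in a fixed ball. We do not claim that $\frac34$ is the largest possible value in Theorem 1, but some restriction on $\rho$ is needed. Indeed, put $\ell=x^{1+\beta}$ with $x$ small. By (1.1), the number of $\ell$-separated distances in $[x,2x]$ is at least of order $x^{-\beta}$. Covering the support of a regular measure by balls of radius $\ell$ shows that this number is $O\{\ell^{-\alpha}(x/\ell)^\alpha\}$. Hence every member of $\mathcal R$ has $\rho(1-2\alpha)\le1$.

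Both proofs start from the same reduction. Fix $\lambda>0$, and set

$$\gamma=\lambda\psi_n,\qquad\alpha_1=\alpha_0-\gamma,\qquad\delta=\gamma^{1/\beta_0},\qquad h(t)=\max(1,\delta/t)^\gamma.$$

We take $n$ large, depending on $\lambda$. Generic constants $K$, and those implied by $O$ and $\asymp$, then depend on neither $n$ nor $\lambda$. Since $\gamma\log\delta\to0$ and $\gamma\log(t/\delta)\le Kt^{\beta_0}$,

$$h(t)=(\delta/t)^\gamma\{1+O(t^{\beta_0})\}\qquad(0<t\le1).\tag{2.1}$$

We shall construct probability measures $\mu_0,\mu_1$, possibly random, with two properties.

**(a)** With probability tending to one, $\mu_i$ satisfies the required bounds on balls with $\alpha=\alpha_i$ and $A=K$, and its correlation integral is $B_ix^{\alpha_i}\{1+O(x^{\beta_0})\}$ for $x$ below a fixed constant. Here $B_0>0$ is fixed, and $B_1=B_0\delta^\gamma\{1+O(\gamma)\}$ is nonrandom.

**(b)** Let $P_i$ be the law of an $n$-sample from $\mu_i$, averaged over $\mu_i$. There are laws $P_i'$, at total variation distance $o(1)$ from $P_i$, such that $\int(dP_1'/dP_0')^2\,dP_0'$ is bounded in $n$.

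These properties suffice, by the argument of Farrell (1972) and Hall and Welsh (1984). A fixed dilation makes $B_0=C_0$. By (a), both measures then belong to the class with probability tending to one; (1.1) is automatic for large $A$ when $x$ is bounded away from zero.

If $\{a_n\}$ is attainable for $\alpha$, the event $\{|\alpha_n-\alpha_i|\le a_n\}$ has $P_i$-probability tending to one. By (b) and the Cauchy–Schwarz inequality, the event with $i=1$ has $P_0$-probability bounded away from zero. The two events therefore intersect, and $2a_n\ge\lambda\psi_n$ for large $n$. For $C$, the same reasoning gives $2a_n\ge|B_1-B_0|\ge K^{-1}\lambda\psi_n\log n$. As $\lambda$ is arbitrary, the conclusions follow.

We shall use the inequality of Azuma (1967). If $S$ is a sum of martingale differences bounded by constants $c_k$, and $V=\sum c_k^2$, then $Ee^{uS}\le e^{u^2V/2}$ and $P(|S|>uV^{1/2})\le2e^{-u^2/2}$ for $u>0$.

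**PROOF OF THEOREM 1.** Steps 1–6 construct regular measures with a prescribed correlation integral. Steps 7 and 8 apply the construction.

*Step 1. A Cantor set with evenly spread scales.* Let $b$ be a large fixed integer and $m=2b$. Put

$$c=m^{-1/\alpha_0}\ \text{ if }\rho\le\tfrac12,\qquad c=(3m/4)^{-1/\alpha_0}\ \text{ if }\rho>\tfrac12,$$

and define $\bar\alpha\ge\alpha_0$ by $c^{\bar\alpha}=1/m$. A *digit* is a pair $(i,z)$, with *label* $i\in\{0,\dots,b-1\}$ and $z=\pm1$. Since $\alpha_0<d$, for large $b$ the unit ball contains $m$ points $p(i,z)$ at mutual distances at least $8c$.

For a word of labels $w=i_1\cdots i_l$, define

$$t(w)=c^l\Big\{1-(1-m^{-1})\sum_{k=1}^li_kb^{-k}\Big\}^{1/\bar\alpha}.$$

As $w$ runs through the words of length $l$ in lexicographic order, $t(w)^{\bar\alpha}$ decreases through $b^l$ equally spaced values in $(m^{-l-1},m^{-l}]$. Also $c^2t(w)\le t(wi)\le ct(w)$, and $t(ww')=c^{|w'|}t(w)\{1+O(b^{-l})\}$.

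Identify a sequence of digits with the point

$$y=\sum_{l\ge0}t(i_1\cdots i_l)\,p(i_{l+1},z_{l+1}).$$

A *cell* of level $l$ is obtained by fixing the first $l$ digits. The $2^l$ cells with a given label word are translates of one another. If $y,y'$ share exactly $l$ initial digits, with label word $w$, then

$$4c\,t(w)\le|y-y'|\le4t(w),\qquad|y-y'|=t(w)Z\{1+O(b^{-l})\},\tag{2.2}$$

where

$$Z=\Big|\sum_{k>l}c^{k-l-1}\{p(i_k,z_k)-p(i_k',z_k')\}\Big|\in[4c,4].$$

For $0<x\le4c$, let $j=j(x)$ be the largest integer with $x\le x_j:=4c^{j+1}$. Points within distance $x_j$ share at least $j$ initial digits, and $m^{-j}\asymp x^{\bar\alpha}$.

Let $\nu_0$ make the digits independent and uniform. Under $\nu_0\times\nu_0$, let $I$ indicate that the first differing digits have the same label. The pair $(Z,I)$ is independent of $(l,w)$.

*Step 2. Moving mass between twin cells.* We define probability measures $\nu_l$ whose densities $W$ with respect to $\nu_0$ are constant on cells of level $l$. A *site* $s=(v,i)$ of level $l$ is the union of the two subcells $v(i,\pm1)$ of a level-$l$ cell $v$. Give each site an amplitude $\eta_s\in[0,1]$ and a sign $\theta_s=\pm1$, and put

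$$W\{v(i,z)\}=W(v)(1+\theta_s\eta_sz).$$

Thus $\nu_{l+1}=\nu_l+\sum_s\theta_s\sigma_s$, where $\sigma_s$ has density $\eta_sW(v)z$ on $s$. The $\nu_l$ converge weakly to a measure $\nu$, which agrees with $\nu_l$ on cells of level $l$. Under all these measures the labels are independent and uniform. In particular, a level-$l$ cell has mass at most $b^{-l}$.

Over the cells with label word $w$, the average of $W$ is one. Let $M(w)\le2^{|w|}$ be the average of $W^2$. Then $M(wi)-M(w)$ is the average of $\eta_{(v,i)}^2W(v)^2$ over those cells.

Write $\langle\sigma,\sigma'\rangle(x)=(\sigma\times\sigma')\{|y-y'|\le x\}$ and $F_l=\langle\nu_l,\nu_l\rangle$. With sums over sites of level $l$,

$$F_{l+1}-F_l=\sum_s\langle\sigma_s,\sigma_s\rangle+\Delta_l,\qquad\Delta_l=2\sum_s\theta_s\langle\nu_l,\sigma_s\rangle+\sum_{s\ne s'}\theta_s\theta_{s'}\langle\sigma_s,\sigma_{s'}\rangle.\tag{2.3}$$

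If $l<j(x)$, then $\Delta_l(x)=0$. For only pairs in a common cell of level $l+1$ contribute, and the contributions of twin cells to $\langle\nu_l,\sigma_s\rangle$ cancel.

Let $\bar F=F_0+\sum_l\sum_s\langle\sigma_s,\sigma_s\rangle$. The $l$th term is at most $b^{-l}$ in absolute value, so the series converges uniformly. We control $\bar F$ through the amplitudes, and the $\Delta_l$ through the signs.

*Step 3. The main term.* Call a positive function $q$ on $(0,1]$ a *profile* if $\log q(t)$ is Lipschitz in $\log t$ and $q_w:=q\{t(w)\}=O(2^{|w|})$. Define the linear operator

$$\Phi_q(x)=E\int_0^{x/Z}\big[q(t)-I\{q(ct)-q(t)\}\big]\,d(t^{\bar\alpha}),\qquad0<x\le4c.$$

**LEMMA 1.** *Let $q$ be a profile. Suppose that, for every $l$ and $i$, the sums of $M(wi)-q_{wi}$ over lexicographic initial segments of the words $w$ of length $l$ are $O(2^l)$. Then $\bar F(x)=\Phi_q(x)+O(b^{-2j})$.*

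**PROOF.** Sites with label word $wi$ are translates of one another. In $\bar F$ we may therefore replace $\eta_s^2W(v)^2$ by its average $M(wi)-M(w)$. The sum over sites containing a given pair $y,y'$ then telescopes, and

$$\bar F(x)=\iint_{|y-y'|\le x}\big[M(w)-I\{M(wi)-M(w)\}\big]\,d\nu_0\,d\nu_0,$$

where $w$ is the label word of the common digits and $i$ is the next label of $y$.

Pairs with $|w|=l$ have probability $m^{-l}(1-m^{-1})$, the length of $(m^{-l-1},m^{-l}]$. Fix $l$ and all digits after place $l$, and average over the $b^l$ words $w$. Each of the following changes alters this average by $O(2^lb^{-l})$.

1. Replace $|y-y'|\le x$ by $t(w)Z\le x$. By (2.2) and the spacing of the $t(w)$, this affects $O(1)$ words.
2. Replace $M$ by $q$. The words with $t(w)Z\le x$ form a final segment, so the hypothesis applies. For $M(w)$, apply it separately to each last label of $w$.
3. Replace $q_{wi}$ by $q\{ct(w)\}$, and the resulting Riemann sum in $t^{\bar\alpha}$ by its integral. The integrand has variation $O(2^l)$.

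The error from length $l$ is thus $O(m^{-l}2^lb^{-l})=O(b^{-2l})$. Lengths $l<j$ contribute to neither expression. Summing over $l\ge j$ completes the proof. ∎

If $q(t)=t^{a-\bar\alpha}$, then $\Phi_q(x)=k(a)x^a$, where

$$k(a)=(\bar\alpha/a)\,E\big[Z^{-a}\{1-I(c^{a-\bar\alpha}-1)\}\big].$$

Since $c^{\alpha_0-\bar\alpha}\le\frac43$, this function is smooth and positive near $\alpha_0$. Hence, by (2.1),

$$q(t)=t^{\alpha_0-\bar\alpha}h(t)\quad\text{gives}\quad\Phi_q(x)=\delta^\gamma k(\alpha_1)x^{\alpha_1}\{1+O(x^{\beta_0})\}.\tag{2.4}$$

*Step 4. The amplitudes.* Call a level *even* if, for each label word, the positive values of $W$ lie within a factor $4$ of one another. Since $W$ has average one, they then lie between $M(w)/4$ and $4M(w)$.

**LEMMA 2.** *Let $L$ exceed an absolute constant. Suppose that level $L$ is even and $M(w)=q_w$ there, and that for $|w|=l\ge L$,*

$$q_w\le(3/2)^l,\qquad1+(4/5)^l\le q_{wi}/q_w\le3/2.\tag{2.5}$$

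*Then, whatever the signs, amplitudes can be chosen at levels $l\ge L$ so that all later levels are even, $|M(w)/q_w-1|\le(4/5)^{l}$, and the sums in Lemma 1 are at most $2^l$ in absolute value. The choice at level $l$ depends only on $\nu_l$ and the $q_{wi}$ with $|w|=l$.*

**PROOF.** By induction, $M(w)\le q_{wi}\le2M(w)$. Fix $w$ and $i$. Start with zero amplitudes at the sites $(v,i)$ with label word $wi$, and change them to one in increasing order of $W(v)$. Then $M(wi)$ rises from $M(w)$ to $2M(w)$ in steps

$$2^{-l}W(v)^2\le\min\{2^l,\ 16M(w)^22^{-l}\}.$$

Stop immediately before or after reaching $q_{wi}$. Either way the relative error is at most $20(3/4)^l\le(4/5)^{l+1}$.

For fixed $i$, treat the words $w$ in order, and choose an error whose sign is opposite to that of the running sum. The running sum then stays in $[-2^l,2^l]$. Finally, the new positive values of $W$ are the old ones with the smallest doubled, so the next level is even. ∎

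Under Lemma 2, a cell of positive mass has mass $\asymp t(w)^{\bar\alpha}q_w$. By (2.2), it follows that

$$t^{\bar\alpha}q(t)\asymp t^{a}\quad\text{implies}\quad\nu\{B(y,x)\}\asymp x^{a}\qquad(y\in\operatorname{supp}\nu,\ x\le1).\tag{2.6}$$

*Step 5. The signs.* Independent signs would fluctuate too much when $\rho\ge\frac12$. We balance them in groups, using a result of Beck and Fiala (1981): vectors of $\ell_1$ norm at most one can be signed so that their sum has $\ell_\infty$ norm at most two.

To recall the proof, start with zero coefficients, and call a coefficient free until it reaches $\pm1$. Call a coordinate heavy if its absolute entries in the free vectors sum to more than one. There are fewer heavy coordinates than free coefficients. We can therefore move the free coefficients, keeping the heavy coordinates of the sum zero, until another reaches $\pm1$. A coordinate changes by at most two after it ceases to be heavy.

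Put $l'=\lfloor5l/9\rfloor$. Two sites $(v,i),(v',i')$ of level $l$ belong to the same *group* if $i=i'$ and $v,v'$ have the same digits after place $l'$. There are at most $Km^{4l/9}$ groups, which we treat in a fixed order.

**LEMMA 3.** *Given $\nu_l$ and the amplitudes at level $l\ge1$, signs can be generated so that those in each group are a vector determined by earlier choices, multiplied by a new independent fair sign. Except with probability $Kb^{2l}e^{-l^2/2}$, they satisfy*

$$|\Delta_l(x)|\le Kb^{-j}\big\{2^lb^{-7l/9}+b^{-4l/9}\,\mathbf 1(j<5l/9)\big\}\quad\text{whenever }j=j(x)\le l.\tag{2.7}$$

**PROOF.** For $0\le k\le b^{2l}$, let $\xi_k=\inf\{x\ge0:F_l(x)\ge kb^{-2l}\}$. For each $x$ there is a grid point $\xi\le x$ with $F_l(x)-F_l(\xi)\le b^{-2l}$. Since $\sum_s|\sigma_s|\le\nu_l$,

$$|\Delta_l(x)-\Delta_l(\xi)|\le3b^{-2l}.\tag{2.8}$$

So it suffices to consider grid points.

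For a group $G$, let $\nu_G$ be $\nu_l$ plus the terms $\theta_s\sigma_s$ of earlier groups. This is a probability measure which agrees with $\nu_l$ on cells of level $l$, and

$$\Delta_l=2\sum_G\sum_{s\in G}\theta_s\langle\nu_G,\sigma_s\rangle+\sum_G\ \sum_{s\ne s'\in G}\theta_s\theta_{s'}\langle\sigma_s,\sigma_{s'}\rangle.\tag{2.9}$$

For $j\le l$, the function $\langle\nu_G,\sigma_s\rangle$ has variation at most $b^{-l-j}$ on $[0,x_j]$.

Associate with $s$ a vector having one coordinate for each $j\le l$ and each dyadic block of consecutive grid intervals contained in $[0,x_j]$. The entry is $b^{l+j}$ times the increment of $\langle\nu_G,\sigma_s\rangle$ over the block. There are $O(l)$ block lengths, so this vector has $\ell_1$ norm $O(l^2)$. Each interval $(0,\xi_k]$ is a union of $O(l)$ blocks. The Beck–Fiala result therefore gives signs for $G$ such that

$$\Big|\sum_{s\in G}\theta_s\langle\nu_G,\sigma_s\rangle(\xi_k)\Big|\le Kl^3b^{-l-j}\qquad(\xi_k\le x_j,\ j\le l).$$

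Multiply them by a new fair sign. The first term of (2.9) is then a sum of martingale differences. By Azuma's inequality, outside an event of the stated probability it is bounded at all these grid points by

$$Kl^4m^{2l/9}b^{-l-j}\le K2^lb^{-7l/9-j}.$$

Distinct sites in a group differ within their first $l'$ digits, so the second term of (2.9) vanishes if $j\ge l'$. Otherwise it is bounded by the $\nu_l\times\nu_l$ probability that two points have equal labels in places $1,\dots,j$ and $l'+1,\dots,l$. This is at most $b^{-j-4l/9}$. ∎

The sum of the bounds (2.7) over $l\ge j$ is $O(2^jb^{-16j/9}+b^{-9j/5})$. For large $b$, both this and the error in Lemma 1 are $O(m^{-7j/4})$. Thus, under the hypothesis of Lemma 1, if (2.7) holds at all levels beyond a fixed one, then for small $x$,

$$\langle\nu,\nu\rangle(x)=\Phi_q(x)+O(x^{7\bar\alpha/4}).\tag{2.10}$$

This follows from (2.3) at continuity points by weak convergence, and elsewhere by right continuity.

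*Step 6. Deep levels cannot be seen.*

**LEMMA 4.** *Suppose that the amplitudes at each level are determined by earlier levels, and that Lemma 3 generates the signs at all levels $l\ge J$. Given $\nu_J$, the averaged law of an $n$-sample from $\nu$ is within $Kn^2b^{-4J/9}$ of $\nu_J^{\,n}$ in total variation.*

**PROOF.** Fix $J'>J$. Let $H$ be the event that, for each $J\le l<J'$, no two sample points have the same labels in all of places $l'+1,\dots,l$. Under either law, $H$ fails with probability at most $Kn^2b^{-4J/9}$.

On $H$, the points occupy different groups at each of these levels. The averaged probability of $n$ specified level-$J'$ cells in $H$ is their $\nu_J^{\,n}$ probability, times the mean of a product of factors $1+\theta_s\eta_sz$. There is at most one factor for each group. Integrating out the fair signs in reverse order shows that this mean is one. So the two laws of the first $J'$ digits agree on $H$. Now let $J'\to\infty$. ∎

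From here on, $J=\lceil K_0\log n\rceil$, with $K_0$ so large that $c^J<\delta$, $(4/5)^J<\gamma$ and $n^2b^{-4J/9}\to0$. With probability tending to one, the signs of Lemma 3 satisfy (2.7) at all levels $l\ge J$.

*Step 7. The case $\rho\le\frac12$.* Here $\bar\alpha=\alpha_0$. Take $\mu_0=\nu_0$. It is regular, and Lemma 1 with $q=1$ gives (a) for $\mu_0$, with $B_0=k(\alpha_0)$.

For $\mu_1$, take $q=h$. At levels $l<J$, use independent fair signs and the amplitudes

$$\eta_{(v,i)}^2=q_{wi}/q_w-1\le K\gamma,$$

where $w$ is the label word of $v$. This is a weak cascade of the kind introduced by Mandelbrot (1974). Up to level $J$ we have $M(w)=q_w$ exactly, and $W=1+O(\gamma^{1/2}\log n)$. For $|w|\ge J$, the ratio $q_{wi}/q_w$ lies between $c^{-\gamma}$ and $c^{-2\gamma}$, so (2.5) holds. Continue from level $J$ by Lemmas 2 and 3, and call the limit $\mu_1$. Since $h(t)\asymp t^{-\gamma}$, it is regular with exponent $\alpha_1$, by (2.6).

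To bound $\Delta_l$ for $l<J$, use (2.9) with each site as its own group. There are $bm^l$ martingale differences, each at most $K\gamma^{1/2}m^{-l-j}$. At a given grid point, therefore, $|\Delta_l|\le m^{-j-l/2}$ except with probability $2e^{-1/(K\gamma)}$. The number of grid points at these levels is polynomial in $n$. Using (2.8), we find that with probability tending to one,

$$\sum_{l<J}|\Delta_l(x)|\le Km^{-3j/2}=O(x^{3\alpha_0/2})$$

for all $x\le4c$. Hence (2.10) holds with this larger error. Since $\rho\le\frac12$, (2.4) gives (a).

By Lemma 4, we may take $P_0'=\nu_0^{\,n}$ and let $P_1'$ be the average of $\nu_J^{\,n}$. The next calculation is a multilevel form of one in Paninski (2008). Let $W_l,W_l'$ be independent copies of the density of $\nu_l$, and put $S_l=\int W_lW_l'\,d\nu_0$. Then

$$S_{l+1}-S_l=b^{-1}m^{-l}\sum_{s=(v,i)}W(v)W'(v)\,\eta_s^2\,\theta_s\theta_s'.$$

The amplitudes vanish unless $c^{l+2}<\delta$. Thus $S_J-1$ is a sum of martingale differences whose squared bounds total at most $K\gamma^2\delta^{\alpha_0}$. Consequently

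$$\int(dP_1'/dP_0')^2\,dP_0'=ES_J^n\le Ee^{n(S_J-1)}\le\exp(Kn^2\gamma^{2+1/\rho})=\exp(K\lambda^{2+1/\rho}),$$

which is (b).

*Step 8. The case $\frac12<\rho\le\frac34$.* We use two components whose departures from a power law cancel, and then alter their weights slightly. Fix a large $L$, independent of $n$, and put

$$q^*(t)=(c^L/t)^{\bar\alpha-\alpha_0},\qquad\delta'=c^{J+1},\qquad\zeta=2\gamma\log(1/\delta'),$$

$$g(t)=\frac{1+\zeta^2}{2\zeta}\{h(t\vee\delta')-1\}.$$

Then $\zeta\le K\lambda n^{-1/2}$ and $0\le g\le\frac12$. Moreover $g$ vanishes for $t\ge\delta$, and its Lipschitz constant in $\log t$ is $O(1/\log n)$. Consider the four profiles

$$q_0^\pm=q^*(1\pm g),\qquad q_1^\pm(t)=q_0^\pm(t)\,h(t)/h(t\vee\delta').$$

They satisfy

$$q_0^++q_0^-=2q^*,\qquad(1+\zeta)^2q_1^++(1-\zeta)^2q_1^-=2(1+\zeta^2)q^*h.\tag{2.11}$$

For each profile, $1\le q_w<\frac43$ at level $L$. For $|w|\ge L$, the ratio $q_{wi}/q_w$ equals $\frac43\{1+O(b^{-L})+o(1)\}$. So (2.5) holds.

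Use zero amplitudes before level $L-1$. At level $L-1$, use positive signs and $\eta_{(v,i)}^2=q_{wi}-1<\frac13$. Level $L$ is then even, with $M(w)=q_w$. Continue by Lemmas 2 and 3. At levels $L\le l<J$, fix an outcome satisfying (2.7), which is possible for large $L$. At levels $l\ge J$, retain the random signs, independently for each profile.

The profiles $q_0^\pm$ and $q_1^\pm$ agree up to level $J$, so we can make identical choices for them until then. Denote the limits by $\nu^{0,\pm}$ and $\nu^{1,\pm}$. By (2.6), $\nu^{i,\pm}$ is regular with exponent $\alpha_i$. Translate both minus components by a fixed vector of length 10, and set

$$\mu_0=\tfrac12\nu^{0,+}+\tfrac12\nu^{0,-},\qquad\mu_1=\tfrac12(1+\zeta)\nu^{1,+}+\tfrac12(1-\zeta)\nu^{1,-}.$$

By (2.10) and (2.11), with probability tending to one their correlation integrals for small $x$ are

$$\tfrac12\Phi_{q^*}(x)+O(x^{7\bar\alpha/4})\qquad\text{and}\qquad\tfrac12(1+\zeta^2)\Phi_{q^*h}(x)+O(x^{7\bar\alpha/4}).$$

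Since $7\bar\alpha/4\ge\alpha_0+\beta_0$ and $\zeta^2=O(\gamma)$, (2.4) gives (a).

Apply Lemma 4 to each component, conditionally on which observations fall in it. This replaces each component by its level-$J$ measure, which is the same under both hypotheses. The resulting product laws differ only in the two weights, so

$$\int(dP_1'/dP_0')^2\,dP_0'=(1+\zeta^2)^n\le\exp(K\lambda^2).$$

This is (b), and Theorem 1 follows. ∎

**PROOF OF THEOREM 2.** If $\rho+\kappa\le\frac12$, apply Theorem 1 and the inclusion $\mathcal R\subset\mathcal D_\kappa$. Assume then that $\rho+\kappa>\frac12$ and $d>\alpha_0+\beta_0$.

We shall define $\mu_0$ together with a function $T$, taking values in $(0,1]$, such that $\mu_0(T<t)\le Kt^{\kappa\alpha_0}$. Let $d\mu_1/d\mu_0$ be proportional to $h(T)^{1/2}$. Summation over dyadic ranges of $T$ gives

$$\int\{h(T)^{1/2}-1\}^2\,d\mu_0\le K\gamma^2\delta^{\kappa\alpha_0}=K\lambda^{2+\kappa/\rho}n^{-1}.$$

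This proves (b), and shows that the normalizing factor is $1+O(\gamma)$. In checking (a) we may therefore omit normalizing factors.

*Suppose $\kappa=\frac12$.* Let $\mu_0$ have density $|y|^{\alpha_0/2-d}$ on the unit ball, and let $T=|y|$. Put $f_*(y)=\delta^{\gamma/2}|y|^{\alpha_1/2-d}$ on all of $\mathbb R^d$. By (2.1), the density $f_1$ of $\mu_1$ satisfies $f_1\le Kf_*$ and $|f_1-f_*|\le K|y|^{\beta_0}f_*$. Therefore

$$|f_1(y)f_1(y')-f_*(y)f_*(y')|\le K(|y|^{\beta_0}+|y'|^{\beta_0})f_*(y)f_*(y').$$

Integrate over $|y-y'|\le x$. The integrals converge because $\alpha_0+\beta_0<d$. By homogeneity,

$$\langle\mu_1,\mu_1\rangle(x)=\delta^\gamma k_1(\alpha_1)x^{\alpha_1}+O(x^{\alpha_1+\beta_0}),\qquad k_1(a)=\iint_{|y-y'|\le1}(|y||y'|)^{a/2-d}\,dy\,dy'.$$

The function $k_1$ is smooth and positive on $(0,d)$. The same calculation with $\gamma=0$ treats $\mu_0$. Since (1.2) is automatic, (a) holds.

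*Suppose $\kappa<\frac12$.* Put $\omega=\{(1-2\kappa)\alpha_0\}^{-1}$, $t_k=k^{-\omega}$ and $\pi_k=t_k^{(1-\kappa)\alpha_0}$. Then

$$\pi_k^2=k^{-1}t_k^{\alpha_0},\qquad\sum_{t_k<t}\pi_k\le Kt^{\kappa\alpha_0}.$$

For a sufficiently small fixed $\tau>0$, the numbers $v_k=k^{-(1+\tau)/d}$ satisfy $t_k\le v_k$ and $\pi_kh(t_k)^{1/2}\le v_k^d$. Since $\sum v_k^d<\infty$, a bounded set contains disjoint balls $B(y_k,2v_k)$. To see this, enclose the balls in cubes of dyadic side and pack these in decreasing order of size.

Fix a $C^\infty$ probability density supported in the unit ball, and let $G$ be its correlation integral. The $k$th *cluster* of $\mu_0$ is a copy of this density, scaled by $t_k$, centred at $y_k$ and given mass $\pi_k$. Put $T=t_k$ on that cluster.

If $B(y,x)$ meets two or more clusters, every cluster that it meets has $v_k\le2x$. The corresponding disjoint balls lie in $B(y,7x)$, so $\mu_i\{B(y,x)\}\le Kx^d$. If it meets only the $k$th cluster, then $h(t)^{1/2}\le t^{-(1-\kappa)\gamma}$ gives

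$$\mu_i\{B(y,x)\}\le Kt_k^{(1-\kappa)\alpha_i}\min\{1,(x/t_k)^d\}\le Kx^{(1-\kappa)\alpha_i}.$$

Thus (1.2) holds, and pairs from different clusters contribute $O(x^d)$ to the correlation integral.

Next, for $x\le1$ and uniformly for $a$ in compact subsets of $(0,d)$,

$$\sum_{k\ge1}k^{-1}t_k^aG(x/t_k)=k_2(a)x^a+O(x^d),\qquad k_2(a)=\omega^{-1}\int_0^\infty t^{a-1}G(1/t)\,dt.\tag{2.12}$$

Indeed, $G(x)$ is $x^d$ times a smooth function, and equals one for $x\ge2$. Hence the $r$th derivative of the summand, as a function of real $k\ge1$, is $O(x^dk^{\omega d-1-r})$, and it tends to zero as $k\to\infty$. The Euler–Maclaurin formula of order greater than $\omega d$ replaces the sum by its integral with error $O(x^d)$. Extending that integral from $t\le1$ to all $t>0$ costs another $O(x^d)$.

The pairs within clusters contribute $\sum_kk^{-1}t_k^{\alpha_0}h(t_k)G(x/t_k)$ to $\langle\mu_1,\mu_1\rangle(x)$. By (2.1), and (2.12) with $a=\alpha_1$ and $a=\alpha_1+\beta_0$, this equals

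$$\delta^\gamma k_2(\alpha_1)x^{\alpha_1}+O(x^{\alpha_1+\beta_0}).$$

For $\mu_0$, use (2.12) with $a=\alpha_0$. Since $k_2$ is smooth and positive, (a) follows. ∎

## 3. Attaining the rates

Let $D_1\le\cdots\le D_N$ be the ordered interpoint distances. Except in the third case of (1.3), put $r=\lfloor N\psi_n^{1/\rho}\rfloor$ and

$$\hat\alpha_n=\Big\{r^{-1}\sum_{i=1}^r\log(D_{r+1}/D_i)\Big\}^{-1},\qquad\hat C_n=(r/N)D_{r+1}^{-\hat\alpha_n}.$$

These are the estimators of Hill (1975) applied to the distances; $\hat\alpha_n$ is Takens' estimator with a random cutoff. In the third case, put $r_1=\lfloor N/n\rfloor$, $r_2=\lfloor Nn^{-1/(2\rho)}\rfloor$ and

$$\tilde\alpha_n=\frac{\log(r_2/r_1)}{\log(D_{r_2+1}/D_{r_1+1})},\qquad\tilde C_n=(r_1/N)D_{r_1+1}^{-\tilde\alpha_n}.$$

Thus $\tilde\alpha_n$ is the slope of a long chord of the Grassberger–Procaccia plot.

**THEOREM 3.** *Suppose $\kappa>0$ or $\rho\le\frac12$. For every $d$ and $A$, uniformly over $\mathcal D_\kappa$,*

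$$\hat\alpha_n-\alpha=O_p(\psi_n),\qquad\hat C_n-C=O_p(\psi_n\log n).$$

**THEOREM 4.** *Suppose $\rho>\frac12$. For every $d$ and $A$, uniformly over $\mathcal D_0$,*

$$\tilde\alpha_n-\alpha=O_p\{n^{-1/2}(\log n)^{-1}\},\qquad\tilde C_n-C=O_p(n^{-1/2}).$$

**PROOF OF THEOREM 3.** The empirical distribution function $\hat F$ of the distances is a $U$-statistic. The variance formula of Hoeffding (1948), together with (1.1) and (1.2), gives for $x\le1$

$$\operatorname{var}\hat F(x)\le\frac4n\int\mu\{B(y,x)\}^2\,d\mu(y)+\frac{F(x)}N\le K\{n^{-1}x^{(2-\kappa)\alpha}+n^{-2}x^\alpha\}.$$

For any integer $r$, write

$$u=r/N,\qquad x_*=(u/C)^{1/\alpha},\qquad e_n=u^\rho+(nu^\kappa)^{-1/2}+(n^2u)^{-1/2}.$$

If $e_n\to0$, then

$$E|\hat F(x)-Cx^\alpha|\le Kue_n(x/x_*)^{\alpha/2}\qquad(0<x\le2x_*).\tag{3.1}$$

Fix $\Lambda>1$ and put $x_\pm=x_*(1\pm\Lambda e_n)$. By Markov's inequality, for large $n$ we have $\hat F(x_-)<u<\hat F(x_+)$ except with probability $K/\Lambda$. On this event $x_-\le D_{r+1}\le x_+$. Hence

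$$\log D_{r+1}=\log x_*+O_p(e_n).\tag{3.2}$$

On the same event,

$$1/\hat\alpha_n=u^{-1}\int_0^{D_{r+1}}\hat F(x)x^{-1}\,dx$$

lies between the corresponding expressions with upper limits $x_\pm$. By (3.1), these equal $\alpha^{-1}(1\pm\Lambda e_n)^\alpha+O_p(e_n)$. Therefore $\hat\alpha_n-\alpha=O_p(e_n)$, and

$$\log(\hat C_n/C)=\alpha\log x_*-\hat\alpha_n\log D_{r+1}=O_p(e_n\log n).\tag{3.3}$$

The chosen $r$ makes $e_n=O(\psi_n)$. ∎

**PROOF OF THEOREM 4.** With $\kappa=0$, both $r_1$ and $r_2$ give $e_n=O(n^{-1/2})$. By (3.2),

$$\log(D_{r_2+1}/D_{r_1+1})=\alpha^{-1}\log(r_2/r_1)+O_p(n^{-1/2}).$$

Since $\log(r_2/r_1)\sim\{1-1/(2\rho)\}\log n$, the first assertion follows. The second follows from (3.2) and the identity in (3.3), with $\tilde\alpha_n$ and $r_1$ in place of $\hat\alpha_n$ and $r$. ∎

These two proofs apply in any separable metric space. The estimators use $\rho$ and $\kappa$, but none of the other constants. We have not determined whether their rates remain optimal in $\mathbb R^d$ when $\kappa=0$ and $\rho>\frac34$, or in the second case of (1.3) when $d\le\alpha_0+\beta_0$.
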